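# Recovering a smooth image from its marked bins: minimax rates and a symmetry between bin width and sample spacing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of $n$ points is drawn from a set $S\subset\mathbb R^d$, $d\ge2$, whose boundary has Hölder smoothness $s>1$. One records only which bins of a cubic grid of width $h$ contain a sample point. For a grid in uniformly random position, we find the order of the minimax risk in measure for all small $h$ and large $n$, with no relation imposed between them. If $a$ and $w$ are the larger and the smaller of $h$ and $n^{-1/d}$, this order is
$$a^{ds/(s+d-1)}+(a^dw^k)^{s/((k+1)s+d-1)}.$$
Here $k=1$ if the unknown log-density has smoothness $s-1$, and $k=d$ if the density is only bounded away from zero. Bin width and sample spacing are thus interchangeable, and together they can cost polynomially more than either alone. The same rates hold on a fixed grid for $s=2$ and convex sets with curvature bounded below. For general smooth sets and smooth log-densities on a fixed grid, the rate with $k=1$ holds while $nh^d$ is bounded, but the risk rises to order $h$ once $nh^d$ exceeds a multiple of $\log(1/h)$.

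*Keywords:* Set estimation; occupancy data; minimax rates; sub-pixel accuracy; image analysis.

*AMS Classification:* 62G05 (62C20, 62H35)

## 1 Introduction

Many point patterns are never seen as points. A species atlas reports which map squares contain a record, and a single-photon camera reports which pixels received a photon (see Yang *et al.* 2012). In both cases a sample from an unknown set $S\subset\mathbb R^d$ is reduced to one bit per bin of a grid, and one would like to recover the "image" $S$ from these bits.

The obvious estimator is the union of the marked bins, those containing a sample point. It was studied by Ray Chaudhuri *et al.* (1999) and by Baíllo and Cuevas (2006), who call it the H-shape. For a thin boundary and a density bounded away from zero, the latter authors prove that its error in measure is $O_P(h)$ when the bin width $h$ is of order $n^{-\delta}$, $0<\delta<1/d$. They regard its jagged border as a first step towards a smoother description of the shape, and they soften it by averaging over shifted grids. This leaves open how accurate *any* description computed from the marks can be.

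Two limiting cases have been studied. From the exact sample points, a support with boundary smoothness $s$ can be estimated at the minimax rate $n^{-s/(s+d-1)}$ (Korostelev and Tsybakov 1993; Mammen and Tsybakov 1995). Without sampling error, the data are a digitization of $S$. Flat edges parallel to the grid then keep the worst-case error at order $h$, but curved boundaries can be located more finely; see Hall and Raimondo (1998) for the plane. Related problems are boundary estimation under measurement error (Hall and Simar 2002) and shape recovery from gray pixel values (Fatemi *et al.* 2015). We know of no minimax theory for smooth boundaries in which sampling and marking act together.

This paper provides such a theory. Section 2 gives the minimax rate for all small $h$ and large $n$ on a randomly placed grid, and on a fixed grid for strongly convex sets with $s=2$. The rate contains an interaction term which neither limiting case reveals. Section 3 treats general smooth sets on a fixed grid, where enlarging the sample can make the marks less informative. Section 4 determines what is gained by averaging shifted grids when the density is only bounded below. The estimator we use is a theoretical one, defined by exhaustive search.

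## 2 Estimation of a Binary Image from its Marks

Let $X_1,\dots,X_n$ be independent observations from a distribution $F$ with density $f$ and support $S\subset\mathbb R^d$, $d\ge2$. The *fixed grid* has vertices $h\mathbb Z^d$. The *random grid* has vertices $hU(\mathbb Z^d+\xi)$, where $U$ is a uniform rotation, $\xi$ is uniform on $[0,1)^d$, and $U$, $\xi$ and the sample are independent. The mark $Y_A$ of a bin $A$ is 1 if $A$ contains a sample point and 0 otherwise.

An estimator may use $n$, the position of the grid and the marks. For a family $\mathcal P$ of distributions, we write $R_{\rm fix}(\mathcal P)$ or $R_{\rm rand}(\mathcal P)$, according to the grid, for the minimax risk
$$\inf_{\hat S}\ \sup_{F\in\mathcal P}\ E\,\mathrm{Leb}(\hat S\,\Delta\,S).$$
Throughout, $B(T,t)$ is the $t$-neighbourhood of a set $T$, and
$$D=d-1,\qquad a=\max(h,n^{-1/d}),\qquad w=\min(h,n^{-1/d}).$$
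We will often use the identity $nw^d/h^d=a^{-d}$.

### 2.1 Shape restrictions

Let $j$ be the largest integer strictly below $\gamma>0$. The Hölder norm $\|\cdot\|_\gamma$ bounds the derivatives of order at most $j$ and the $(\gamma-j)$-Hölder constants of those of order $j$. For $s>1$ and a constant $K$, consider these conditions.

**(S1)** $S=\{\phi\ge0\}$ is a nonempty subset of the unit ball, where $\|\phi\|_s\le K$ and $|\phi|+|\nabla\phi|\ge1/K$ on $\mathbb R^d$.

**(S2)** $S$ is convex, and its outer unit normal satisfies $|\nu(y)-\nu(y')|\ge|y-y'|/K$ for $y,y'\in\partial S$.

**(F1)** $f=e^\ell$ on $S$, for a function $\ell$ on $\mathbb R^d$ with $\|\ell\|_{s-1}\le K$.

**(F2)** $f\ge e^{-K}$ on $S$.

Condition (S1) allows holes and several components, while (S2) is a lower bound on the curvature. Condition (F1) covers uniform distributions and their images under diffeomorphisms of smoothness $s$, for suitable $K$. Let $\mathcal P_1$ be the family defined by (S1) and (F1), and $\mathcal P_d\supset\mathcal P_1$ the family defined by (S1) and (F2). For $s=2$ and $k\in\{1,d\}$, let $\mathcal C_k$ consist of the members of $\mathcal P_k$ satisfying (S2).

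The constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$, $s$ and $K$, unless stated otherwise.

We use two standard consequences of (S1). They follow from the implicit function theorem and the compactness of the admissible functions $\phi$ in $C^1$ on bounded sets. First, $\mathrm{Leb}(B(\partial S,t))\lesssim t$ for $t\le1$. Second, there are small constants $r_0,c_0$ such that each $S$ has a bounded number of *charts*, that is, orthonormal coordinate systems $(x,z)\in\mathbb R^D\times\mathbb R$ with the following property. If $T$ satisfies (S1) and $\mathrm{Leb}(S\Delta T)\le c_0$, then $T$ coincides in each box $[-2r_0,2r_0]^d$ with $\{z\le g_T(x)\}$, where
$$\|g_T\|_s\lesssim1,\qquad |g_T|\le r_0/2,\qquad|\nabla g_T|\le1/10,$$
and the boxes $[-r_0,r_0]^d$ cover $\partial T$ and $S\Delta T$.

### 2.2 Rates of convergence

For $k\in\{1,d\}$ define
$$\epsilon_k=\max\Big\{a^{ds/(s+D)},\ (a^dw^k)^{s/((k+1)s+D)}\Big\}.\tag{1}$$
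Equivalently, $\epsilon_k$ is the solution of
$$\epsilon^{1+D/s}\min(1,\epsilon/w)^k=a^d.\tag{2}$$
Since $s>1$, the ratio $\epsilon_k/a$ is at most a positive power of $a$.

**Theorem 1:** *Let $d\ge2$, $s>1$ and $k\in\{1,d\}$. Assume that $K\ge K_0(d,s)$ and $a\le a_0(d,s,K)$. Then:*

*a) $R_{\rm rand}(\mathcal P_k)\asymp\epsilon_k$.*

*b) If $s=2$, then $R_{\rm fix}(\mathcal C_k)\asymp\epsilon_k$.*

*c) $R_{\rm fix}(\mathcal P_k)\gtrsim\epsilon_k$.*

*For $k=1$ the lower bounds already hold over uniform distributions.*

For $d=s=2$ the rates in a) and b) are as follows.

| Bin width | Density under (F1) | Density under (F2) |
|---|---|---|
| $h\le n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $n^{-2/3}\le h\le n^{-1/2}$ | $(h/n)^{2/5}$ | $(h^2/n)^{2/7}$ |
| $n^{-1/2}\le h\le n^{-3/8}$ | $(h^4/n)^{1/5}$ | $(h^2/n)^{2/7}$ |
| $h\ge n^{-3/8}$ | $h^{4/3}$ | $h^{4/3}$ |

At $h=n^{-1/2}$, sampling alone or digitization alone would allow the rate $n^{-2/3}$. Together they allow only $n^{-3/5}$ or $n^{-4/7}$. These errors are still of smaller order than the bin width, although the H-shape itself is inconsistent at this width. In general, the marks preserve the rate of the full sample if and only if $h\lesssim n^{-s/(s+D)}$.

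The following heuristic explains the symmetry. The informative bins are those whose innermost vertex lies within about $w$ of the boundary. About $w/a^d$ of them are marked, and each locates the boundary to within $w$. For a smooth density this is a regression problem, with the rate in (1). A rough density can imitate a displacement $\epsilon$ of the boundary except at vertices within $\epsilon$ of it, which produces the exponent $k=d$.

### 2.3 Proof of the upper bounds

Fix $\epsilon$ with $\epsilon_k\le\epsilon\lesssim a$, and put $b=\epsilon^{1/s}$. By (2),
$$\epsilon\,b^D\min(1,\epsilon/w)^k\ge a^d.\tag{3}$$
In particular $h/b\le a^{(s-1)/(s+D)}$, so both $b$ and $h/b$ may be assumed as small as needed.

**The estimator.** Partition $\mathcal P_k$ into $N$ classes, with $\log N\lesssim b^{-D}$, so that any two members of a class, with supports $S$ and $S_1$, satisfy
$$S\Delta S_1\subset B(\partial S,C\epsilon)\quad\text{and, if }k=1,\quad|\ell-\ell_1|\lesssim b^{s-1}\ \text{ on }B(\partial S,b).\tag{4}$$
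To see that this is possible, recall that a ball of $\|\cdot\|_\gamma$ on a $D$-dimensional cube can be split into $\exp(O(t^{-D/\gamma}))$ sets of diameter $t$ in the supremum norm (Kolmogorov and Tikhomirov 1959). By compactness, the supports fall into a bounded number of groups with common charts. In each chart, discretize $g_S$ with precision $b^s$. If $k=1$, also discretize $\partial_z^j\ell(x,g_S(x))$, which has smoothness $s-1-j$, with precision $b^{s-1-j}$, for $0\le j<s-1$. Taylor's formula in $z$ then gives (4).

We select a class by pairwise tests, following Le Cam (1973) and Birgé (2006). For an ordered pair of classes $(\alpha,\alpha')$, let $p_A$ be the supremum of $P\{Y_A=1\}$ over $\alpha$, and $q_A$ its infimum over $\alpha'$, given the grid. With sums restricted to the bins where $q_A>p_A$, set
$$\gamma_A=\frac{q_A-p_A}{q_A},\qquad\Gamma(\alpha,\alpha')=\sum\frac{(q_A-p_A)^2}{q_A}.$$
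The class $\alpha'$ wins the test if $\sum\gamma_AY_A\ge\sum\gamma_A(p_A+q_A)/2$, and $\alpha$ wins otherwise. Let $\mathrm{crit}(\alpha)$ be the largest value of $\Gamma$ among the tests that $\alpha$ loses, or 0 if it loses none. Let $\hat\alpha$ minimize this criterion, and let $\hat S$ be the support of a fixed representative of $\hat\alpha$. Write $\Gamma^*(\alpha,\alpha')=\Gamma(\alpha,\alpha')+\Gamma(\alpha',\alpha)$.

**Lemma 1:** *If $F\in\alpha$, then $E\,\Gamma^*(\alpha,\hat\alpha)\lesssim b^{-D}$ for every position of the grid.*

**Proof:** Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). Thus the mean of a product of nonnegative functions of distinct counts, all monotone in the same direction, is at most the product of their means. Hence, for real $t$,
$$\log E\,e^{t\sum\gamma_AY_A}\le\sum P\{Y_A=1\}\,(e^{t\gamma_A}-1).$$
Take $t=\pm1/4$, and use $e^y-1\le y+y^2$ for $|y|\le1$ together with $\Gamma=\sum\gamma_A^2q_A$. This shows that the true class loses a given test with probability at most $e^{-\Gamma/16}$. So $P\{\mathrm{crit}(\alpha)>y\}\le2Ne^{-y/16}$. Each of the two tests between $\alpha$ and $\hat\alpha$ is lost by one of them, whence $\Gamma^*(\alpha,\hat\alpha)\le2\,\mathrm{crit}(\alpha)$. $\square$

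It remains to bound the distance between two supports in terms of $\Gamma^*$.

**Vertices near the boundary.** Fix the true support $S$ and one of its charts. A *window* is a dyadic subcube $W$ of $[-r_0,r_0]^D$ with side $r\ge b$. Let $P$ be the Taylor polynomial of $g_S$ at the centre of $W$, of the largest degree below $s$. On $W$ we have $|g_S-P|\lesssim r^s$ and, since $r_0$ is small, $|\nabla P|\le1/5$. We call $u(x,z)=P(x)-z$ the *depth*.

A polynomial $q$ is *steady* on a subcube $W'$ if $\pm q\ge c_1\sup_W|q|$ throughout $W'$, for one choice of sign. There are constants $c_1>0$ and $M$ such that any family of at most $d+s+1$ polynomials of degree below $s$ is simultaneously steady on one of the $M^D$ congruent subcubes of $W$. Indeed, rescale $W$ to the unit cube and normalize the nonzero polynomials to have supremum norm 1. By compactness, the supremum norm of their product is bounded below. At a point where it is attained every factor is bounded away from zero, and all gradients are bounded.

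The numbers $t=2^ir^s$, $i\ge0$, are called *levels*. For each level, each of the $M^D$ subcubes $W'$ and each sign, consider the *plate*
$$\{(x,z):\ x\in\tfrac12W',\ t\le\pm u(x,z)\le2t\},$$
where $\frac12W'$ is the concentric cube of half the side. The plate is *full* if it contains at least $c_2r^Dt/h^d$ grid vertices, for a small constant $c_2$. The window is *good* if all its plates are full, and *bad* otherwise. Since $h/r$ is small, there is a constant $C_1$ such that every plate with $t\ge C_1h$ is full, on any grid.

The first half of the next proof uses the variance formula of Kendall (1948), with a spherical average as in Brandolini, Hofmann and Iosevich (2003).

**Lemma 2:** *In the settings of Theorem 1 a) and b), the expected number of bad windows of side $r$ is $O(h^dr^{-s-2D})$.*

**Proof:** Consider a plate with $t\le C_1h$, and let $x'$ be the centre of $W'$. Put
$$\Psi(x,z)=\chi\big(M(x-x')/r\big)\,\psi(\pm u/t),$$
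where $\chi$ and $\psi$ are fixed smooth bumps with values in $[0,1]$, supported in $[-\frac14,\frac14]^D$ and $[1,2]$. Let $N_\Psi$ be the sum of $\Psi$ over the vertices, and let $\mu=h^{-d}\int\Psi\asymp r^Dt/h^d$. The plate is full if $N_\Psi\ge\mu/2$. The Fourier transform of $\Psi$ satisfies
$$|\hat\Psi(\eta,\zeta)|=t\,|\hat\psi(t\zeta)|\,|J(\eta,\zeta)|,\qquad J(\eta,\zeta)=\int\chi\big(M(x-x')/r\big)\,e^{-2\pi i(\eta\cdot x+\zeta P(x))}\,dx.$$

*Random grid.* We average $|\hat\Psi|^2$ over a sphere of radius $R\ge1/h$. Where $|\eta|\ge|\zeta|$, the gradient $\eta+\zeta\nabla P$ has length at least $R/2$, so integration by parts gives $|J|\lesssim r^D(rR)^{-d}$.

For the remaining directions, take a smooth cutoff $\omega\ge0$ on the unit sphere, equal to 1 on $\{|\eta|\le|\zeta|\}$ and supported in $\{|\eta|\le2|\zeta|\}$. Chords of the graph of $P$ have slope at most $1/5$, so their directions stay away from this support. Expanding the square and integrating by parts on the sphere gives
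$$\int\omega(\theta)\,|J(R\theta)|^2d\theta\lesssim\iint_{W\times W}(1+R|x-y|)^{-d}\,dx\,dy\lesssim r^DR^{-D}.$$
In these directions $|\hat\psi(t\zeta)|\lesssim(1+tR)^{-1}$. As $t\lesssim r$ and $rR\ge1$, the whole spherical mean of $|\hat\Psi|^2$ is $O(t^2r^DR^{-D}(1+tR)^{-2})$.

Given $U$, the mean of $N_\Psi$ is $\mu$. By Parseval's identity in $\xi$,
$$\mathrm{Var}\,N_\Psi=h^{-2d}\sum_{j\in\mathbb Z^d\setminus0}E|\hat\Psi(Uj/h)|^2\lesssim\frac{t^2r^D}{h^{2d}}\sum_{j\ne0}\frac{(h/|j|)^D}{(1+t|j|/h)^2}\lesssim\mu.$$
The plate therefore fails to be full with probability $O(h^d/(r^Dt))$. Summing over the levels $t\ge r^s$, the subcubes, the signs and the $O(r^{-D})$ windows proves the claim.

*Fixed grid, $s=2$ and (S2).* Now $P$ is affine. Let $\nu_W$ be the unit normal of its graph. Then $|\eta+\zeta\nabla P|$ is comparable to the distance from $(\eta,\zeta)$ to the line $\mathbb R\nu_W$. By Poisson summation, all plates of $W$ with $r^2\le t\le C_1h$ satisfy
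$$\Big|\frac{N_\Psi}{\mu}-1\Big|\lesssim E_W:=\sum_{j\ne0}\Big(1+\frac rh\,\mathrm{dist}(j,\mathbb R\nu_W)\Big)^{-2d}\Big(1+\frac{r^2|j|}{h}\Big)^{-2d}.$$
So the number of bad windows is $O(\sum_WE_W)$. By (S2), the normals of distinct windows of side $r$ are at least $r/K$ apart. Hence
$$\sum_WE_W\lesssim\sum_{j\ne0}\Big[1+\Big(\frac{h}{r^2|j|}\Big)^D\Big]\Big(1+\frac{r^2|j|}h\Big)^{-2d}\lesssim\Big(\frac h{r^2}\Big)^d=h^dr^{-2-2D}.\qquad\square$$

**Separation of two classes.** Let $\alpha$ be the true class. Let $\alpha'$ be a class whose representative has support $T$ with $\mathrm{Leb}(S\Delta T)\le c_0$, and log-density $\ell'$ if $k=1$. For a window $W$, let $P'$ be the Taylor polynomial of $g_T$ at its centre, and put $\delta=\sup_W|P-P'|$. Let $\Gamma_W$ be the contribution to $\Gamma^*(\alpha,\alpha')$ of the bins lying over $W$ in the box of the chart.

**Lemma 3:** *There is a constant $C_0\ge1$ such that, if $W$ is good and $\delta\ge C_0r^s$, then*
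$$\Gamma_W\gtrsim a^{-d}\,r^D\delta\,\min(1,\delta/w)^k.\tag{5}$$
*If $k=1$ and $nh^d\le\Lambda$ for a fixed $\Lambda\ge1$, then $W$ need not be good. In that case the constants may depend on $\Lambda$.*

**Proof:** Let $e_1,\dots,e_d$ be the edge directions of the grid. The derivatives $\partial_{e_i}u$ are polynomials in $x$. If $k=1$, let
$$L(x,u)=\sum_{0\le j<s-1}L_j(x)\,u^j$$
be the Taylor polynomial of $(\ell'-\ell)(x,P(x)-u)$, of the largest degree below $s-1$, taken at the centre of $W$ and $u=0$. Put $m_j=\sup_W|L_j|$. Choose a subcube $W'$ on which $P-P'$, the $\partial_{e_i}u$ and the $L_j$ are all steady. We work over $W'$ from now on.

Let $F_1\in\alpha$ and $F_1'\in\alpha'$ be arbitrary, with supports $S_1$ and $T_1$. By (4), their boundaries are within $O(r^s)$ of the graphs of $P$ and $P'$. Take a level $t_0\in(c_1\delta/8,c_1\delta/4]$. If $C_0$ is large, then $S_1$ and $T_1$ are nested and
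$$\Sigma:=\{t_0/2\le\pm u\le3t_0\}\subset S_1\Delta T_1\subset\{|u|\le2\delta\},\tag{6}$$
where the sign is that of $P-P'$.

Put $\theta_i=\sup_W|\partial_{e_i}u|$, so that $\max_i\theta_i\asymp1$, and orient $e_i$ so that $c_1\theta_i\le-\partial_{e_i}u\le\theta_i$. The *outward bin* of a vertex $v$ over $\frac12W'$ is
$$A=\Big\{v+\sum_i y_ie_i:\ 0\le y_i\le h\Big\}.$$
It lies over $W'$, and on it $u(v)-u\asymp\sum\theta_iy_i$. Therefore
$$\mathrm{Leb}\big(A\cap\{u\ge u(v)-t\}\big)\asymp V(t):=\prod_{i=1}^d\min(h,t/\theta_i)\gtrsim\min(h,t)^d,\tag{7}$$
with the convention $t/0=\infty$.

*Step 1: bins between the two boundaries.* Take the plate $\{t_0\le\pm u\le2t_0\}$ inside $\Sigma$. The outward bin of each of its vertices misses the smaller support. By (7), it has mass at least $cV(\delta)$ under the distribution with the larger support. If this plate is full, then
$$\Gamma_W\gtrsim h^{-d}r^D\delta\,\min(1,nV(\delta))\gtrsim a^{-d}r^D\delta\,\min(1,\delta/w)^d.\tag{8}$$
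This proves (5) for $k=d$.

Assume from now on that $k=1$. We must exclude the possibility that a change of density cancels the displacement of the boundary. Let $\Delta$ be the log-density of $F_1'$ minus that of $F_1$. If $\delta\lesssim h$, then (4) and Taylor's formula give
$$|\Delta-L|\lesssim r^{s-1}\le\frac hb\cdot\frac\delta h\qquad\text{wherever }|u|\lesssim h.\tag{9}$$
This error is negligible compared with $\delta/t$ for every $t\lesssim h$.

We will also use a pigeonhole observation. Take boundedly many nonnegative monomials in $t$ with distinct integer exponents, and fix $\kappa>0$. Among any sufficiently long run of consecutive levels, of bounded length, there is one at which all the monomials but the largest are at most $\kappa$ times the largest. We then say that the largest one *dominates*. The observation holds because the ratio of two nonzero monomials changes by a factor of at least 2 when $t$ is doubled.

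*Step 2: $nh^d\ge1$ and $W$ good.* Here $a=h$. Let $t_*$ be the least solution of $nV(t_*)=1$, so that $t_*\lesssim w$. If $\delta\ge ct_*$, the first inequality in (8) gives (5). We may therefore assume that $\delta/t_*$ is below a small constant.

Choose a level $t\asymp t_*$, with $4\delta\le t$ and $t/h$ below a small constant, at which one of
$$\delta t^{-1},\quad m_0,\quad m_1t,\quad m_2t^2,\ \dots$$
dominates. Let $A$ be the outward bin of a vertex in the plate $\{t\le u\le2t\}$. By (7), $nF_1(A)\asymp nF_1'(A)\asymp1$. Moreover,
$$\mathrm{Leb}\big(A\cap\{\tau\le u\le\tau'\}\big)\asymp V(t)\,\frac{\tau'-\tau}{t}\qquad\text{for }-t/2\le\tau\le\tau'\le t/2.\tag{10}$$
To see this, integrate along the edge direction with the largest $\theta_i$. Only lines starting at depth at least $-t/2$ can meet the slab. Those starting at depth at least $t/2$ cross it completely inside $A$, because $t/h$ is small. Both sets of lines have measure of order $V(t)/t$.

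Write $\log(F_1'(A)/F_1(A))=G_1+G_2$. Here $G_2$ is the effect of changing the density on $A\cap S_1$, and $G_1$ is the effect of then replacing $S_1$ by $T_1$. By (6), (7) and (10), $G_1$ has the sign of $P'-P$ and $|G_1|\asymp\delta/t$. By Jensen's inequality, $G_2$ lies between two weighted means of $\Delta$ over $A\cap S_1$, with weights bounded above and below.

If $\delta t^{-1}$ dominates, then (9) gives $|G_2|\le|G_1|/2$ for small $\kappa$.

Suppose instead that $m_jt^j$ dominates. On $A\cap S_1$ we have $-Cr^s\le u\le2t$, where $r^s/t\le1/C_0$. By (7), $u\ge t/2$ on a fixed proportion of this set. Since $L_j$ is steady, it follows for small $\kappa$ and large $C_0$ that $G_2$ has the sign of $L_j$ and $|G_2|\ge cm_jt^j\ge2|G_1|$.

In both cases $|G_1+G_2|\gtrsim\delta/t$, with a sign that does not depend on $F_1$ and $F_1'$. As the masses are of order $1/n$, the same is true of the difference between the marking probabilities. Summing over the vertices of the plate,
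$$\Gamma_W\gtrsim h^{-d}r^Dt\,(\delta/t)^2\gtrsim a^{-d}r^D\delta^2/w.$$

*Step 3: $nh^d\le\Lambda$ and $W$ arbitrary.* If $t_0\ge C_1h$, the plate of Step 1 is full and (8) gives (5). So assume $\delta\lesssim h$. All marking probabilities are now $O(nh^d)$, and their differences are comparable to $n$ times the differences of the masses. It suffices to find $O((r/h)^D)$ bins on which the masses under the two classes are separated by gaps of total size at least $cr^D\delta$. The Cauchy–Schwarz inequality then gives $\Gamma_W\gtrsim nr^D\delta^2/h$, which is (5).

Suppose first that $\max_jm_jh^j\le c_3\delta/h$, for a small constant $c_3$. Use the bins over $W'$ that meet $\Sigma$. By (6) and (9), the gap on such a bin is at least
$$e^{-K}\,\mathrm{Leb}(A\cap\Sigma)-C(c_3+h/b)\,\delta h^D.$$
These quantities add up to at least $cr^D\delta$.

Otherwise, choose a level $t\asymp h$ at which one of $m_0,m_1t,\dots$ dominates. Take it so large that the plate $\{t\le u\le2t\}$ is full and its outward bins lie in $\{u\ge t/2\}\subset S_1\cap T_1$. On these bins, whose number is of order $(r/h)^D$, the function $\Delta$ has constant sign and $|\Delta|\gtrsim\delta/h$. Each gap is then at least $c\delta h^D$. $\square$

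**End of the proof.** In each chart the largest window is good, because its levels exceed $C_1h$. Starting from it, subdivide a window whenever all its children have side at least $b$ and are good. This gives a partition into good windows, each of which has side below $2b$ or a bad child. Let $Z$ be the sum of $r^{s+D}$ over these windows and over the charts. By Lemma 2 and (3),
$$EZ\lesssim\epsilon+\sum_{r\ge b\text{ dyadic}}h^dr^{-D}\lesssim\epsilon+h^db^{-D}\lesssim\epsilon.$$

On each window, $\int_W|g_S-g_T|\lesssim r^D\delta+r^{s+D}$. If $\delta\ge C_0r^s$, then $\delta\ge\epsilon$, so (5) and (3) give $r^D\delta\lesssim\epsilon b^D\Gamma_W$. Consequently
$$\mathrm{Leb}(S\Delta T)\lesssim Z+\epsilon\,b^D\,\Gamma^*(\alpha,\alpha').\tag{11}$$

This also holds when $\mathrm{Leb}(S\Delta T)>c_0$. In that case at least $ch^{-d}$ bins lie in $S\Delta T$ and outside $B(\partial S\cup\partial T,C\epsilon)$. Each contributes at least $cnw^d$ to $\Gamma^*$, so $\Gamma^*\gtrsim a^{-d}\ge1/(\epsilon b^D)$.

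Applying (11) to $\hat\alpha$ and using Lemma 1 gives $E\,\mathrm{Leb}(\hat S\Delta S)\lesssim\epsilon$. Taking $\epsilon=\epsilon_k$ proves the upper bounds. $\square$

### 2.4 Proof of the lower bounds

We use a hypercube of hypotheses, as in Assouad (1983), and work on the random grid. Put $b=\epsilon_k^{1/s}$ and $\tau=c_*\epsilon_k$, where $c_*$ is a small constant. The implicit constants in (12) and (13) will not depend on $c_*$.

**The hypotheses.** Near its top point, the ball $B(0,1/2)$ is $\{z\le g_0(x)\}$. Take a patch on which $|\nabla g_0|\le1/(8\sqrt d)$, and place in it $Q\asymp b^{-D}$ disjoint cubes of side $b$, with centres $x_i$. Let $\chi_i(x)=\chi((x-x_i)/b)$, where $\chi\not\equiv0$ is smooth, supported in $[-\frac14,\frac14]^D$, and $|\chi|\le1$. We take $\int\chi=0$ if $k=1$, and $\chi\ge0$ if $k=d$.

For $J\in\{0,\dots,k\}^Q$, let $S_J$ be the ball with $g_0$ replaced by $g_0-\tau\sum_iJ_i\chi_i$. For $\omega\in\{0,1\}^Q$, let $f_\omega$ be proportional to $E\,\mathbb I_{S_J}$, where the $J_i$ are independent binomial $(k,1/2)$ variables conditioned to have parity $\omega_i$.

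For $k=1$ this is the uniform density on $S_\omega$. For $k=d$ its support is again $S_\omega$, on which $E\,\mathbb I_{S_J}\ge2^{1-d}$. The normalizing constant does not depend on $\omega$, because either $\int\chi=0$ or $EJ_i=d/2$ for both parities.

If $K\ge K_0$ and $c_*$ is small, these distributions belong to $\mathcal P_k$, and to $\mathcal C_k$ when $s=2$. This remains true after a rigid motion taking the random grid to the fixed one and moving the origin by at most $\sqrt d\,h$. A lower bound for these hypotheses on the random grid therefore proves all three lower bounds of Theorem 1.

Condition on a rotation $U$ for which every edge direction, suitably oriented, has $z$-component at least $1/(2\sqrt d)$. Such rotations have positive probability, depending only on $d$.

**The information in one bump.** Suppose for now that the sample size is Poisson with mean $n$, so that the marks are independent given the grid. Since $h/b$ is small, different $\omega_i$ affect different bins. Let $F$ and $F'$ correspond to the two values of $\omega_i$. Let $H_A^2$ be the squared Hellinger distance between the two laws of $Y_A$, and put $H_i^2=\sum_AH_A^2$. We claim that
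$$E_\xi H_i^2\lesssim a^{-d}b^D\tau\min(1,\tau/w)^k\le c_*.\tag{12}$$
The second inequality follows from (2). If $\tau\ge h$, then $h<a$, so $n=a^{-d}$ and $w=h$. In that case the bound $H_i^2\le n\int|f-f'|\lesssim nb^D\tau$ proves the claim.

Let $\tau<h$. For an affected bin $A$, let $t$ be the largest value of $g_0(x)-z$ on its closure. It is attained at the lowest vertex, and $-k\tau\le t\le Ch$. We show that
$$|F(A)-F'(A)|\lesssim\tau^k(|t|+\tau)^{d-k}.\tag{13}$$
Up to a bounded factor, the left side is the $k$-th difference, with step $\tau$, of the function
$$y\longmapsto\mathrm{Leb}\big(A\cap\{z\le g_0-y\chi_i\}\big),\qquad0\le y\le k\tau.$$

Let $O$ be the orthant spanned by the upward edge directions. Almost everywhere, $\mathbb I_A$ is a signed sum of the indicators of $v+O$ over the vertices $v$ of $A$. In polar coordinates, the part of $v+O$ below the graph of $g_0-y\chi_i$ has volume
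$$\frac1d\int_{O\cap\{|\theta|=1\}}R(\theta,y)_+^d\,d\theta,$$
where $R(\theta,y)$ is the signed distance from $v$ to the graph in direction $\theta$. These directions are uniformly transversal to the graph. Hence $R_+\lesssim|t|+\tau\lesssim b$. The implicit function theorem, after rescaling lengths by $b$, gives $|\partial_y^jR|\lesssim b^{1-j}$ for $j\ge1$. Since $k\le d$, the $(k-1)$-th derivative of $R_+^d$ is Lipschitz in $y$ with constant $O((|t|+\tau)^{d-k})$. This proves (13).

The curve $\mu\mapsto(\sqrt{1-e^{-\mu}},e^{-\mu/2})$ has speed $\frac12(e^\mu-1)^{-1/2}$, and $e^\mu-1\ge\mu e^{\mu/2}$. With $\mu=nF(A)$ and $\mu'=nF'(A)$, this gives
$$H_A^2\le e^{-\min(\mu,\mu')/2}\big(\sqrt\mu-\sqrt{\mu'}\big)^2.$$
If $|t|\le C\tau$, then $H_A^2\lesssim\min(1,n\tau^d)$ by (13). If $t\ge C\tau$ with $C$ large, both masses are at least $ct^d$, so $H_A^2\lesssim e^{-cnt^d}n\tau^{2k}t^{d-2k}$. The vertices have intensity $h^{-d}$, and thus
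$$E_\xi H_i^2\lesssim\frac{b^D}{h^d}\Big[\tau\min(1,n\tau^d)+\int_\tau^{Ch}e^{-cnt^d}\,n\,\tau^{2k}\,t^{d-2k}\,dt\Big].$$

If $\tau\le w$, the bracket is $O(n\tau^2w^{d-1})$ for $k=1$ and $O(n\tau^{d+1})$ for $k=d$. Both bounds equal $O(nw^d\tau(\tau/w)^k)$. If $w<\tau<h$, then $a=h$ and the integrand is at most $\tau e^{-cnt^d}nt^{d-1}$, so the bracket is $O(\tau)$. This proves (12).

**Conclusion.** Choose $c_*$ so that $E_\xi H_i^2\le1/32$. For at least half of the shifts, the average of $H_i^2$ over $i$ is at most $1/16$. Fix such a shift and give $\omega$ the uniform prior.

The Bayes error for $\omega_i$ is at least $(1-H_i)/2$, so these errors average at least $3/8$. The pairs formed by $\omega_i$ and the marks it affects are independent. Hence the number $\mathcal E$ of wrong coordinates of any estimator of $\omega$ satisfies
$$Ee^{-\mathcal E}\le\exp\big(-(1-e^{-1})\,3Q/8\big)\le e^{-Q/5},\qquad P\{\mathcal E\le Q/10\}\le e^{-Q/10}.\tag{14}$$

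We now return to a sample of fixed size. If $n\le a^{-d(d+2)}$, condition on the Poisson size being $n$. This multiplies the last bound by at most $3\sqrt n$, which leaves it below $1/2$ because $Q\gtrsim a^{-D/s}$.

If $n>a^{-d(d+2)}$, then $a=h$. Put $t=h^{d+1}$, and let $A_0$ be a translate of a bin centred at the origin. The expected number of bins that meet $S_\omega$ but not $(1-t)S_\omega$ is
$$h^{-d}\big[\mathrm{Leb}(S_\omega+A_0)-\mathrm{Leb}((1-t)S_\omega+A_0)\big]\le h^{-d}\big(1-(1-t)^d\big)\,\mathrm{Leb}(S_\omega+A_0)\lesssim h.$$
Since $S_\omega$ is $C^1$-close to a ball, every bin meeting $(1-t)S_\omega$ has mass at least $ct^d$, and $nt^d\ge h^{-d}$. So under either sampling scheme, with probability $1-O(h)$, the marked bins are exactly those meeting $S_\omega$. The two schemes thus differ by $O(h)$ in total variation.

In all cases $\mathcal E>Q/10$ with probability bounded below. Each differing coordinate adds $\tau b^D\int|\chi|$ to $\mathrm{Leb}(S_\omega\Delta S_{\omega'})$. Replacing an arbitrary $\hat S$ by the nearest $S_{\omega'}$ at most doubles its error, so its maximal risk is at least $cQ\tau b^D\asymp\epsilon_k$. This completes the proof of Theorem 1. $\square$

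## 3 General Images on a Fixed Grid

On a fixed grid, a flat edge may run between two layers of vertices. Its position is then visible only through the proportion of marked bins in one row. The next result shows that this information suffices when the density is smooth and the bins are not saturated. It is lost if the density is rough or the sample is too large.

**Theorem 2:** *Under the assumptions of Theorem 1:*

*a) $R_{\rm fix}(\mathcal P_d)\asymp h+n^{-s/(s+D)}$.*

*b) For each fixed $\Lambda\ge1$, $R_{\rm fix}(\mathcal P_1)\asymp\epsilon_1$ whenever $nh^d\le\Lambda$. Here $a_0$ and the constants may depend on $\Lambda$.*

*c) There is a constant $C$ such that $R_{\rm fix}(\mathcal P_1)\asymp h$ whenever $nh^d\ge C\log(1/h)$.*

**Proof:** For b), the lower bound is Theorem 1 c). For the upper bound, partition each chart into its smallest windows, so that $Z\lesssim\epsilon_1$. By the last assertion of Lemma 3, inequality (11) still holds, and Lemma 1 finishes the argument.

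For the upper bounds in a) and c), run the proof of Section 2.3 with $k=d$ and $\epsilon=(C_1+1)h+n^{-s/(s+D)}$. This choice satisfies (3), and every window is good because all its levels exceed $C_1h$. In c) we have $n^{-s/(s+D)}\le h$.

Since $\epsilon_d\ge n^{-s/(s+D)}$, it remains to prove lower bounds of order $h$. Take a smooth set with a flat face of fixed size running through the middle of a row of bins. Let $S_j$, $j=0,1,2$, be obtained by lowering this face by $jh\chi/8$, where $\chi$ is a fixed smooth bump with $|\chi|\le1$. Then $\mathrm{Leb}(S_0\Delta S_1)\asymp h$.

For a), take $\chi\ge0$. The densities proportional to $\mathbb I_{S_0}+\mathbb I_{S_2}$ and to $\mathbb I_{S_1}$ have supports $S_0$ and $S_1$, and they give the same mass to every bin.

For c), take $\int\chi=0$ and the uniform distributions on $S_0$ and $S_1$. The two samples can be coupled to agree outside the bins affected by the bump. Each affected bin has mass at least $ch^d$ under both distributions. So all of them are marked in both samples, except with probability $O(h^{-D}e^{-cnh^d})$, which is at most $1/2$ for large $C$.

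In both cases the marks coincide with probability at least $1/2$, and the triangle inequality gives a risk of order $h$. $\square$

Thus the minimax risk is not monotone in $n$. For $d=s=2$ it has order $h^{6/5}$ when $n\asymp h^{-2}$, and order $h$ when $n\ge Ch^{-2}\log(1/h)$. By Theorem 1 a), a random placement of the grid removes this effect.

Baíllo and Cuevas (2006) choose the bin width in their simulations so as to reach a fixed leave-one-out coverage of 70%. Such a rule aims at $nh^d$ of constant order. This lies outside the range of their consistency results, but inside the range where part b) gives sub-pixel accuracy.

## 4 Averaged Shifted H-Shapes

Take bins of width $mh$, for an integer $m\ge1$, and shift their grid by all multiples of $h$ along its axes. The ASH-shape $\hat z$ of Baíllo and Cuevas (2006) is the average of the indicators of the $m^d$ resulting H-shapes. Under (F2), and provided the large bins are not too wide, it carries as much information as a single H-shape of width $h$.

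**Corollary:** *In the settings of Theorem 1 a) and b), let $k=d$ and assume $mh\le c\,\epsilon_d^{1/s}$ for a small constant $c$. Then the minimax risk among estimators based on $\hat z$ is of order $\epsilon_d$. This order is attained by an estimator that uses only the black region $\{\hat z=1\}$.*

**Proof:** The ASH-shape is a function of the marks on the grid of width $h$, which gives the lower bound.

For a bin $A$ of this fine grid, let $Y_A'=1$ if $\hat z=1$ on $A$, and $Y_A'=0$ otherwise. Then $Y_A'\ge Y_A$. In the tests of Section 2.3, replace $Y_A$ by $Y_A'$. Set $p_A=0$ if some large bin containing $A$ misses every support in $\alpha$, and $p_A=1$ otherwise.

If $F\in\alpha$, the test statistic vanishes. If $F\in\alpha'$, it is at least the corresponding sum of the $Y_A$. Hence Lemma 1 remains valid.

In Step 1 of Lemma 3, the outward bin of width $mh$ still lies over $W'$ and misses the smaller support, so (8) is unchanged. In the case $\mathrm{Leb}(S\Delta T)>c_0$ of (11), use the bins at distance at least $C(\epsilon+mh)$ from both boundaries. The rest of the proof is the same. $\square$

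## 5 Concluding Remarks

In the settings of Theorem 1, the jagged border of the H-shape reflects that particular estimator, and the same marks allow a polynomially smaller error. Our estimator requires $s$ and $K$ to be known and is not computationally efficient. An adaptive local version would be of practical interest.

Three cases are not settled here. The first is that of log-densities with smoothness strictly between $0$ and $s-1$. The second is the range between parts b) and c) of Theorem 2, where $nh^d$ tends to infinity at most logarithmically. The third is that of strongly convex sets with $s>2$ on a fixed grid.

In the third case, formula (1) cannot hold in general. Two balls centred at a vertex, with squared radii $(j+\frac14)h^2$ and $(j+\frac34)h^2$ for an integer $j\asymp h^{-2}$, meet exactly the same bins. For very large $n$ the risk is therefore at least of order $h^2$, which exceeds $h^{ds/(s+D)}$ when $s(d-2)>2D$.

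## References

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I*, 296, 1021-1024.

Baíllo, A. and Cuevas, A. (2006). Image estimators based on marked bins. *Statistics*, 40, 277-288.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. Henri Poincaré Probab. Statist.*, 42, 273-325.

Brandolini, L., Hofmann, S. and Iosevich, A. (2003). Sharp rate of average decay of the Fourier transform of a bounded set. *Geom. Funct. Anal.*, 13, 671-680.

Fatemi, M., Amini, A., Baboulaz, L. and Vetterli, M. (2015). Shapes from pixels. arXiv:1508.05789.

Hall, P. and Raimondo, M. (1998). On global performance of approximations to smooth curves using gridded data. *Ann. Statist.*, 26, 2206-2217.

Hall, P. and Simar, L. (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. *J. Amer. Statist. Assoc.*, 97, 523-534.

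Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, 11, 286-295.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math.*, 19, 1-26.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 2, 3-86.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 38-53.

Mammen, E. and Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.*, 23, 502-524.

Ray Chaudhuri, A., Basu, A., Bhandari, S. K. and Chaudhuri, B. B. (1999). An efficient approach to consistent set estimation. *Sankhyā Ser. B*, 61, 496-513.

Yang, F., Lu, Y. M., Sbaiz, L. and Vetterli, M. (2012). Bits from photons: oversampled image acquisition using binary Poisson statistics. *IEEE Trans. Image Process.*, 21, 1421-1436.
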